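# Language Learning from Texts: A Completeness Theorem for Boolean Requirements under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many restrictions on learning in the limit are universal statements about inclusions between the guesses, the data and the target. We formalize them as *Boolean requirements* and determine which of them cost learning power under limited long term memory. Learners are recursive and infer r.e. indices of nonempty languages.

A Boolean requirement can be met on every class learnable with limited memory iff it is a logical consequence of two rules: a guess is dropped only when the data contradict it, and a guess is adopted only on nonempty data which it contains. For a single formula, restrictiveness is therefore decidable, and it is NP-complete. The same criterion holds for classes of infinite languages without any memory bound. One fixed class witnesses all the resulting separations.

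If a restrictive Boolean requirement compares only two guesses at a time, it has a witness learnable with limited memory and two mindchanges. With three guesses, there may be no witness with any finite bound on mindchanges.

## 1 Introduction

In Gold's model [8], a learner reads the words of a language in arbitrary order and has to converge to a grammar for it. Much of the theory asks which rules of conduct the learner can obey without losing power. Examples are conservativeness [1], the monotonicity requirements [9, 13], cautiousness and decisiveness [2, 14], and bounds on mindchanges. Such rules are usually treated a few at a time. We treat all Boolean requirements at once, for classes learnable with limited memory. Our learners are recursive, their guesses are r.e. indices, and the classes consist of arbitrary nonempty r.e. languages.

The starting point is a theorem of Kinber and Stephan [10]. In the memory model of Freivalds, Kinber and Smith [6], they showed that limited memory has the power of set driven learning, and that conservativeness then comes at no cost. Kötzing and Palenta [11] added cautiousness and strong decisiveness, within a complete map of nine restrictions. Kötzing and Schirneck [12] introduced the stronger property of being witness-based, and Doskoč and Kötzing [5] obtained it for set driven learners. These results leave open whether the list of normal forms ever ends.

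Our main theorem shows that, for Boolean requirements, it does. Call a conservative learner *justified* if it waits for a first word and each of its guesses contains the data at the moment of adoption. A Boolean requirement can be met on all classes learnable with limited memory exactly if it follows from being justified. This gives a decision procedure for single formulas. The same procedure answers the question for Gold's original model on classes of infinite languages.

Making a learner justified needs only a variation of constructions in [5, 10, 11]. The new part is the converse. We construct one class on which every successful learner exhibits every finite pattern that justification permits. Case and Kötzing [4] showed that, for many pairs of criteria, a canonical self-learning class witnesses a separation if there is one. Our construction also determines when there is one.

Finally we turn to mindchanges. Kinber and Stephan found that all separations between their monotonicity criteria have witnesses with two mindchanges. For separations of limited memory from a Boolean requirement, we show that this always happens when the requirement compares two guesses. It can fail when the requirement compares three.

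## 2 The Model and the Requirements

The finite alphabet $\Sigma$ has at least two letters, and finite objects are coded as words. A *language* is a nonempty r.e. subset of $\Sigma^*$. We write $W_e$ for the $e$-th r.e. set in an acceptable numbering and $W_{e,t}$ for its part enumerated in $t$ steps.

A sequence is *over* $X$ if its entries lie in $X\cup\{\#\}$. Its range is the set of words in it. A *text* for $L$ is an infinite sequence with range $L$. The word "first", applied to finite sequences, refers to a fixed recursive ordering of type $\omega$.

**Definition 2.1** An inductive inference machine (IIM) is a partial recursive map $M$ from finite sequences to indices or the symbol "?". Its *current guess* $M[\sigma]$ is the last index output on a prefix of $\sigma$, and is ? if there is none. $M$ *adopts* a guess whenever its current guess changes. Every adoption but the first is a *mindchange*.

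$M$ *infers* $L$ if, on each text for $L$, it is always defined and its current guess converges to an index of $L$. A class is LIM learnable if one IIM infers all its members.

A sequence $\sigma$ over $X$ is *stable on* $X$ if $M[\sigma\tau]=M[\sigma]$ for all $\tau$ over $X$. If $M$ infers $L$, then some sequence is stable on $L$, and the guess at every such sequence is an index of $L$ [3].

**Definition 2.2** [6, 10] An IIM has *memory* $f$ if, between two inputs, it retains only a set of strings. Their number is at most the number of different words seen. Their total length is at most $f(n)$, where $n$ is the total length of these words. We write LIM:$f$ for this criterion. The bound id suffices to store the set of words seen. *Limited memory* means memory $f$ for some $f$.

An IIM is *set driven* if its output depends only on the range of its input. It is *iterative* if it retains only its current guess.

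**Definition 2.3** A *scene* of length $k$ consists of sets $D_1\subseteq\dots\subseteq D_k\subseteq L$, sets $H_1,\dots,H_k$ and labels $e_1,\dots,e_k$ such that $e_i=e_j$ implies $H_i=H_j$. The elements of the sets are called *points*. The scene is *finite* if all its sets are.

Let $\sigma_1\preceq\dots\preceq\sigma_k$ be prefixes of a text for $L$ at which $M$ has a guess. Then $M$ *shows* the scene with $D_i=range(\sigma_i)$, $e_i=M[\sigma_i]$ and $H_i=W_{e_i}$.

**Definition 2.4** *Terms* are built from $H_1,\dots,H_k,L$ by $\cup$, $\cap$ and set difference. A *formula* of arity $k$ is a propositional combination of atoms
$$e_i=e_j,\qquad s\subseteq t,\qquad D_i\cap s\subseteq t,$$
where $s,t$ are terms. Two scenes of the same length are *equivalent* if they satisfy the same atoms.

A *Boolean requirement* $\Phi$ is any set of formulas. A class is *$\Phi$ learnable* if some IIM infers it and, on texts for its members, shows only scenes satisfying the formulas of $\Phi$ of the corresponding arity. We write $\Phi$:$f$ if this IIM also has memory $f$.

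Writing $D_i\subseteq t$ for $D_i\cap L\subseteq t$, we have the following examples.

| Requirement | Formula |
|---|---|
| strongly monotonic | $H_1\subseteq H_2$ |
| monotonic | $H_1\cap L\subseteq H_2$ |
| dual monotonic | $H_2\subseteq H_1\cup L$ |
| weakly monotonic | $D_2\subseteq H_1\Rightarrow H_1\subseteq H_2$ |
| conservative (CONV) | $D_2\subseteq H_1\Rightarrow e_1=e_2$ |
| consistent | $D_1\subseteq H_1$ |
| cautious | $H_2\subseteq H_1\Rightarrow H_1\subseteq H_2$ |
| non-U-shaped | $H_1=L\Rightarrow H_2=L$ |
| decisive | $H_1=H_3\Rightarrow H_1=H_2$ |
| witness-based | $e_1\ne e_2\Rightarrow D_3\cap H_3\not\subseteq H_1$ |
| at most $b$ mindchanges | $e_1=e_2\vee\dots\vee e_{b+1}=e_{b+2}$ |

The formulas have no constant for $\Sigma^*$, no test for finiteness and no atom comparing two data sets. They also do not compare runs on different texts.

**Definition 2.5** An IIM is *justified* on a class if the following holds on texts for its members. Whenever it adopts $e$ at $\sigma$, we have $\emptyset\ne range(\sigma)\subseteq W_e$. If $e$ replaces a guess $d$, then also $range(\sigma)\not\subseteq W_d$.

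A scene of length $k$ is *justified* if:

- (J1) $D_1\cap H_1\ne\emptyset$;
- (J2) if $e_i\ne e_{i+1}$, then $D_i\subseteq H_{i+1}$ and $D_{i+1}\cap H_{i+1}\not\subseteq H_i$;
- (J3) if $L\subseteq H_k$, then $H_k=L$.

We use the following results of Kinber and Stephan. The numbers refer to the extended abstract of [10].

**Fact 2.6**

(a) *A class is learnable with limited memory iff a set driven IIM infers it. This IIM can be chosen conservative and such that it outputs an index on every finite subset of a member of the class* (Theorem 4.1 and its proof).

(b) *Every iteratively learnable class is inferred by a set driven IIM* (Theorem 5.3).

(c) *Some* CONV *learnable class is not learnable with limited memory* (Theorem 4.2).

## 3 Technical Summary

Call a Boolean requirement $\Phi$ *free* if every class learnable with limited memory is $\Phi$ learnable, and *restrictive* otherwise.

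**Completeness:**
$\Phi$ is free iff it holds in all finite justified scenes. In that case, memory id suffices to meet $\Phi$ on every class learnable with limited memory. The same requirements are free if we start from conservatively learnable classes, or from LIM learnable classes of infinite languages.

**A universal witness:**
One class of infinite languages is not $\Phi$ learnable for any restrictive $\Phi$. It is learnable iteratively, and also under every unbounded nondecreasing recursive memory bound.

**Decidability:**
Restrictiveness of a single formula is NP-complete. For requirements which exempt guesses containing the target, the criterion also applies to all LIM learnable classes.

**Bounded number of mindchanges:**
Every restrictive requirement of arity at most two has a witness learnable with limited memory and two mindchanges. Some restrictive formula of arity three can be met on every class learnable with a finite bound on mindchanges.

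## 4 The Completeness Theorem

This section characterizes the free requirements. We first derive the characterization from the existence of a universal class, and then construct that class.

**Theorem 4.1** *For a Boolean requirement $\Phi$, the following are equivalent:*

(a) *$\Phi$ holds in every finite justified scene.*

(b) *Every class learnable with limited memory is $\Phi$:*id *learnable.*

(c) *Every class learnable with limited memory is $\Phi$ learnable.*

(d) *Every* CONV *learnable class is $\Phi$ learnable.*

(e) *Every* LIM *learnable class of infinite languages is $\Phi$ learnable.*

(f) *The class $\mathcal U$ of Theorem 4.2 is $\Phi$ learnable.*

**Proof:** Clearly (b) implies (c). By Theorem 4.2 and Fact 2.6(a), each of (d) and (e) implies (f), and (f) implies (a). Two observations prepare the remaining implications.

First, *a justified IIM shows only justified scenes on the class it infers.* The data at the adoption of $e_1$ witness (J1). Suppose $e_i\ne e_{i+1}$. Let $B$ be the data at the first mindchange after $\sigma_i$, and let $B'$ be the data at the last mindchange up to $\sigma_{i+1}$. Then
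$$D_i\subseteq B\subseteq B'\subseteq D_{i+1}\cap H_{i+1},\qquad B\not\subseteq H_i,$$
which gives (J2). If $L\subseteq H_k$, no further mindchange is possible, so $H_k=L$.

Second, *if a formula of arity $k$ with $a$ atoms fails in a justified scene, it fails in one with at most $a+k+1$ points.* Choose a counterexample for each false inclusion atom of the formula. Choose a point for (J1), a point for each non-inclusion in (J2), and a point of $L-H_k$ if there is one. Restrict all sets to the chosen points. Restriction commutes with the set operations, so true inclusions stay true and the chosen points remain witnesses.

Under (a), therefore, a justified IIM satisfies $\Phi$ on the class it infers.

*Proof of (a)⇒(d).* Let $M$ infer $\mathcal L$ conservatively. For finite $B$, let
$$W_{h(e,B)}=\begin{cases}W_e&\text{if }B\subseteq W_e;\\ B&\text{otherwise.}\end{cases}$$
Such an index can be computed: enumerate $B$, and add $W_e$ once $B\subseteq W_e$ has been verified.

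The IIM $N$ waits until it has seen a word and $M$ has a guess. It then adopts $h(M[\sigma],range(\sigma))$. While holding $h(d,B)$, it adopts a new guess of this form as soon as $M[\sigma]\ne d$ and $range(\sigma)\ne B$.

Each guess contains the data at its adoption. At a mindchange, the data are not contained in $W_d$, because $M$ is conservative. They are not contained in $B$ either. Thus $N$ is justified.

On a text for $L\in\mathcal L$, the IIM $N$ adopts at most one guess after $M$ has converged. Let $h(d,B)$ be its last guess. If $d$ is the limit of $M$, this guess is correct. Otherwise the data never grow beyond $B$, so $L=B$. Since $M$ abandoned $d$, we have $B\not\subseteq W_d$, and the guess is again correct.

*Proof of (a)⇒(b).* Apply the same construction to the IIM $M$ of Fact 2.6(a). Its guess changes only when a new word arrives. Hence $N$ adopts a guess exactly at the first word and at the later mindchanges of $M$.

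So $N$ needs to store only the set $D$ of words seen. On a new word $w$, it outputs $h(M(D\cup\{w\}),D\cup\{w\})$ if $D=\emptyset$ or $M(D\cup\{w\})\ne M(D)$. In all other cases it outputs ?.

*Proof of (c)⇒(e).* LIM learnable classes of infinite languages have set driven learners [14]. We recall the argument.

Given $M$ and finite data $D$, consider the sequences over $D$ of length at most $|D|$. Take the first one whose guess is not changed by appending at most $|D|$ entries from $D\cup\{\#\}$, and output that guess. Output $0$ if there is no such sequence or no guess. As $D$ grows to an infinite language $L$ inferred by $M$, the chosen sequence converges to the first one stable on $L$. Now apply Fact 2.6(a). ∎

The same IIM $N$ serves for all free requirements. In particular, any conjunction of free requirements is free.

**Theorem 4.2** *There is a class $\mathcal U$ of infinite languages with the following properties.*

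(a) *If an IIM infers $\mathcal U$, then for every finite justified scene it shows an equivalent scene on some text for a member of $\mathcal U$.*

(b) *$\mathcal U$ is iteratively learnable. It is also* LIM:$f$ *learnable for every unbounded nondecreasing recursive $f$.*

**Proof:** We may confine ourselves to scenes whose last guess equals $L$. Any other justified scene can be extended by a position with a new label and $D_{k+1}=H_{k+1}=L$. By (J3), the extension is justified.

Let $M_0,M_1,\dots$ list all IIMs. For each pair $(S,n)$, where $S$ is such a finite scene, we construct finitely many languages. The class $\mathcal U$ consists of all these languages. Every word used for $(S,n)$ carries a code of this pair, which we omit from the notation.

*The scene.* Let $U$ be the set of points of $S$. Divide its positions into maximal blocks of consecutive equal labels. Let $G_1,\dots,G_m=L$ be the sets guessed in these blocks.

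Choose $u_0\in D_1\cap H_1$. For $j<m$, use (J2) to choose $q_j\in(D_i\cap G_{j+1})-G_j$, where $i$ is the first position of block $j+1$. By (J2), every data set of a block is contained in the guesses of all later blocks. Consequently:

- $u_0$ lies in all $D_i$ and all $G_j$;
- $q_j\notin G_j$, but $q_j$ lies in the data sets and guesses of all blocks after $j$.

So the $G_j$ are pairwise different, and so are the $q_j$. Two positions have the same label iff they belong to the same block.

The plan is to replace each point by infinitely many words and to drive $M_n$ to the resulting languages in turn. The difficulty is that $M_n$ may wait for words which the scene does not yet allow in the data. Such words are *absorbed*: they are added to all the languages, and thus become copies of $u_0$. Certain rows of words are protected from absorption, so that the languages can still be told apart.

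*The words.* Let $\Omega$ consist of the words $(u,x,y)$ with $u\in U$ and $x,y\in\mathbb N$. Call $u$ the *type* of this word. Put
$$R(u,x)=\{(u,x,y):y\in\mathbb N\},\qquad \Omega_s=\{(u,x,y):x<2s,\ y<s\}.$$
For each $s$ there is also a *stamp* $\langle s\rangle$, a word outside $\Omega$.

*The construction.* We enumerate the set $C\subseteq\Omega$ of absorbed words by a priority construction with levels $1,\dots,m$. Level $j$ has a sequence $\sigma_j$, a protected row $Z_j$ and a *tail* $\rho_j$.

To give level $j$ a new tail at stage $s$, go through the positions $i$ of block $j$ in order. For each $i$, list the words $(u,2s+1,j)$ with $u\in D_i$. The concatenation of these lists is $\rho_j$.

To *open* level $j$ at stage $s$, give it a new tail and set
$$\sigma_j=\begin{cases}\text{the empty sequence}&\text{if }j=1;\\ \sigma_1\rho_1\langle s\rangle&\text{if }j=2;\\ \sigma_{j-1}\rho_{j-1}&\text{if }j>2,\end{cases}\qquad Z_j=\begin{cases}R(q_j,2s)&\text{if }j<m;\\ \emptyset&\text{if }j=m.\end{cases}$$

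At stage $0$, let $C=\emptyset$ and open the levels in order.

At stage $s>0$, level $j$ *requires attention* if there is a sequence $\tau$ of length at most $s$ over $(\Omega_s-Z_j)\cup range(\sigma_j)$ such that $M_n$ halts within $s$ steps on every prefix of $\sigma_j\tau$ and
$$M_n[\sigma_j\tau]\ne M_n[\sigma_j].$$
The least such level, if any, *acts* with the first such $\tau$:

1. Enumerate into $C$ all words of $\Omega_s$ outside $range(\sigma_j)\cup Z_1\cup\dots\cup Z_j$.
2. Append to $\sigma_j$ first $\tau$ and then a list of $\Omega_s-Z_j$.
3. Give level $j$ a new tail, and open levels $j+1,\dots,m$ in order.

After each stage, the following invariants hold.

- (I) $C$ is disjoint from all current protected rows and tails.
- (II) Every word in $\sigma_j$ lies in $C$, or in some $Z_i$ or $\rho_i$ with $i<j$, or is the current stamp. The stamp occurs in $\sigma_j$ iff $j\ge2$.

For (I), an action of level $j$ spares $Z_1,\dots,Z_j$. It spares $\rho_1,\dots,\rho_{j-1}$ because they occur in $\sigma_j$. The other rows and tails are replaced by ones outside $\Omega_s$, while $C\subseteq\Omega_s$. For (II), each word appended in step 2 was already in $\sigma_j$, lies in an earlier protected row, or is absorbed in step 1. Opening a level preserves (II).

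*The languages.* Let
$$A_{j,s}=\{w\in\Omega:\text{the type of }w\text{ is in }G_j\}\cup C\cup\begin{cases}\emptyset&\text{if }j=1;\\ \{\langle s\rangle\}&\text{if }j\ge2.\end{cases}$$
These sets are infinite, and their indices can be computed from $S,n,j,s$.

Suppose that all levels below $j$ act finitely often. Write $A_j=A_{j,s}$, where $s$ is the last stage opening level 2; for $j=1$ the value of $s$ is irrelevant. After the last opening of level $j$, the rows $Z_1,\dots,Z_j$ are fixed. The invariants and the properties of the $q_i$ give
$$Z_1\cup\dots\cup Z_{j-1}\subseteq A_j,\qquad Z_j\cap A_j=\emptyset,\tag{1}$$
$$range(\sigma_j)\subseteq A_j\subseteq(\Omega-Z_j)\cup range(\sigma_j).\tag{2}$$

If some level acts infinitely often, put $A_j$ into $\mathcal U$ for the least such $j$. Otherwise put $A_1,\dots,A_m$ into $\mathcal U$.

*Proof of (a).* Let $M_n$ infer $\mathcal U$. Suppose some level acts infinitely often for $(S,n)$, and let $j$ be the least one. By step 2 and (2), the sequences $\sigma_j$ grow to a text for $A_j$. The guess of $M_n$ changes infinitely often on this text, a contradiction.

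So all parameters reach final values, and $C$ is finite. From then on no level requires attention. By (2), $\sigma_j$ is stable on $A_j$, and $M_n[\sigma_j]$ is an index of $A_j$.

The sequence $\sigma_m\rho_m$ is over $A_m$. Extend it to a text $T$ for $A_m$. Each $\sigma_j\rho_j$ is a prefix of $T$, so $M_n$ is defined along it. The tail $\rho_j$ is over $\Omega-Z_j$. Hence the guess stays $M_n[\sigma_j]$ throughout this tail, since otherwise level $j$ would require attention.

For a position $i$ in block $j$, let $\tau_i$ be $\sigma_j$ followed by $\rho_j$ up to the end of the list for $i$. We claim that the scene shown at these prefixes is equivalent to $S$.

Define $\pi$ on $\Omega$ and the final stamp, if there is one. It maps $C$ to $u_0$, the stamp to $q_1$, and every other word to its type. As $C$ is finite, $\pi$ is onto $U$. Moreover,
$$A_j=\pi^{-1}(G_j),\qquad \pi(range(\tau_i))=D_i.$$
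In the second equation, the list for $i$ supplies every point of $D_i$ by (I). The earlier words supply only points of $D_i$ by (II).

Preimages commute with the set operations. So the value of each term in the scene shown is the preimage of its value in $S$. Surjectivity of $\pi$ gives agreement on the atoms $s\subseteq t$. The second equation gives agreement on the atoms $D_i\cap s\subseteq t$. Finally, the guesses are equal within a block and describe different sets in different blocks. The scenes are equivalent.

*Proof of (b).* Each input word tells the learner $(S,n)$. Let $o_i(t)$ be the last stage up to $t$ at which level $i$ was opened. Let $t(w)$ be a recursive function which, for fixed $(S,n)$, tends to infinity with $|w|$.

For every level $i$, the learner stores a number $a_i$, initially $0$, and a flag, initially off. Level $m$ is never flagged. On a word $w$ the learner proceeds as follows.

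1. Let $l$ be the least unflagged level. For each $i\le l$ with $o_i(t(w))>a_i$, set $a_i=o_i(t(w))$ and clear flag $i$.
2. Recompute $l$. If $l<m$ and $w\in R(q_l,2a_l)$, set flag $l$.
3. Recompute $l$ and guess $A_{l,a_2}$. For $l=1$ the second subscript is not used.

Pauses change nothing.

Suppose the target is $A_j\in\mathcal U$. For $i\le j$, the function $o_i$ is bounded. Thus $a_1,\dots,a_j$ and their flags eventually settle. Since $A_j$ is infinite, every $a_i$ with $i\le j$ that continues to be examined in step 1 reaches the final value of $o_i$.

The least unflagged level cannot settle at $i<j$. Indeed, the infinite row $Z_i$ lies in $A_j$ by (1), and one of its words would set flag $i$. Nor can all of $1,\dots,j$ stay flagged. Then flag $j$ would have been set by a word of the final row $Z_j$, contrary to (1).

So the least unflagged level settles at $j$. From some time on, the whole state is constant and the guess is correct.

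Taking $t(w)=|w|$ and padding the state into the guess gives an iterative learner. For memory $f$, take $t(w)=\lfloor f(|w|)/m\rfloor-2$ and ignore words for which this is negative. The memory stays empty until the first word that is not ignored. Store level $i$ as $0^{a_i}1$ followed by its flag. The resulting string has length at most $f(|w|)$ for some word $w$ already seen, so it respects the bound. ∎

By Fact 2.6(b) and Theorem 4.2(b), statement (c) of Theorem 4.1 may equally be restricted to iteratively learnable classes. It may also be restricted to LIM:$f$ learnable classes, for any unbounded nondecreasing recursive $f$. We do not claim that the learner satisfying $\Phi$ remains iterative, remains set driven, or keeps the bound $f$.

## 5 Deciding Restrictiveness

Theorem 4.1 turns a statement about all classes and all machines into a statement about finite sets.

**Theorem 5.1** *It is NP-complete to decide whether a given formula, with its arity written in unary, is restrictive.*

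**Proof:** By Theorem 4.1 and the second observation in its proof, a formula is restrictive iff it fails in a justified scene with linearly many points. Such a scene can be guessed and checked in polynomial time.

For hardness, take distinct labels and
$$D_i=H_i=\{1,\dots,i\},\qquad L=\{1,\dots,k+1\}.\tag{3}$$
This scene is justified. It stays justified when a point $0$ is added to any selection of the sets $H_1,\dots,H_k,L$. So the atoms $H_i\subseteq L$ can take arbitrary truth values in justified scenes. A propositional formula $p(x_1,\dots,x_k)$ is therefore satisfiable iff $\neg p(H_1\subseteq L,\dots,H_k\subseteq L)$ is restrictive. ∎

The strong, ordinary and dual monotonicity requirements are inclusion laws without any premise on the data. No nontrivial law of this kind is free, however many guesses it involves.

**Corollary 5.2** *Let $s,t$ be terms in $H_1,\dots,H_k,L$ such that $s\subseteq t$ fails for some choice of sets. Then the formula "if $e_1,\dots,e_k$ are pairwise different, then $s\subseteq t$" is restrictive.*

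**Proof:** Add to (3) a point whose memberships refute $s\subseteq t$. ∎

Theorem 4.1 does not extend to all LIM learnable classes, since some of them are not conservatively learnable [1]. The next result shows that guesses containing the target are the only obstacle. Call a requirement *lenient* if each of its formulas is true in every scene in which some $H_i$ contains $L$. The proof combines the search for stable sequences of [11] with the poisoning of guesses used in [4].

**Theorem 5.3** *Let $\Phi$ be a lenient Boolean requirement. Every* LIM *learnable class is $\Phi$ learnable iff $\Phi$ holds in every finite justified scene.*

**Proof:** Necessity follows from Theorem 4.1.

For sufficiency, let $M$ infer $\mathcal L$. Put $V_\tau=range(\tau)\cup W_{M[\tau]}$, where $W_?=\emptyset$. Choose an injective recursive $p$ such that $p(\tau)$ enumerates $V_\tau$, and enumerates all of $\Sigma^*$ once it finds some $\rho$ over $V_\tau$ with $M[\tau\rho]\ne M[\tau]$.

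When the first word arrives, $N$ sets $\tau$ to the input so far. At each later input $\sigma$, it runs $|\sigma|$ steps of an exhaustive search for some $\rho$ with $M[\tau\rho]\ne M[\tau]$, accepting only sequences over $range(\sigma)$. If it finds one, it replaces $\tau$ by $\tau\rho\sigma$. Its current guess is always $p(\tau)$.

On a text for $L\in\mathcal L$, infinitely many replacements would produce a text for $L$ on which $M$ diverges. So there is a last $\tau$. It is stable on $L$, and hence $p(\tau)$ is correct.

Every guess of $N$ contains the data at its adoption. A guess other than $\Sigma^*$ is dropped only when the data are not contained in it. By the first observation in the proof of Theorem 4.1, every scene shown in which no $H_i$ contains $L$ is therefore justified. It satisfies $\Phi$ by the second observation. All other scenes satisfy $\Phi$ by leniency. ∎

The exclusion of atoms comparing two data sets is needed in Theorem 4.1. Consider the rule
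$$D_2\subseteq D_1\Rightarrow e_1=e_2.$$
By Fact 2.6(a), it can be met on every class learnable with limited memory.

Conversely, suppose $M$ obeys this rule. Store the different words in order of first appearance and output the guess of $M$ on that list. If $M$ has no guess, output a canonical index of the data. For an infinite target the lists form a text. For a finite target, a guess of $M$ on the final list cannot change on pauses and is therefore correct. This learner has limited memory.

By Fact 2.6(c), the rule thus satisfies statement (c) of Theorem 4.1 but not statement (d).

## 6 Witnesses with Few Mindchanges

All monotonicity requirements in [10] compare two guesses. For restrictive Boolean requirements, this format alone guarantees a witness with two mindchanges.

**Theorem 6.1** *Let $\Phi$ be a restrictive Boolean requirement whose formulas have arity at most two. Then some class of infinite languages is not $\Phi$ learnable, although a conservative set driven IIM infers it with at most two mindchanges.*

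**Proof:** Some finite justified scene of length at most two violates $\Phi$. Extend it, if necessary, to a scene $S$ whose last guess is its target. Then $S$ has $m\le3$ blocks.

Let $\mathcal U_S$ consist of the members of $\mathcal U$ built for the pairs $(S,n)$. The proof of Theorem 4.2(a) uses only these languages to force $S$. So $\mathcal U_S$ is not $\Phi$ learnable.

On nonempty data, our learner reads off $n$ and guesses:

- $A_1$, if the data contain no stamp;
- $A_{3,s}$, if $m=3$ and the data contain both $\langle s\rangle$ and a word of $R(q_2,2s)$;
- $A_{2,s}$, if the data contain $\langle s\rangle$ and the preceding case does not apply.

The language $A_1$ has no stamp. A member $A_j$ with $j\ge2$ has exactly one stamp $\langle s\rangle$. If $m=3$, then $R(q_2,2s)$ is the final row $Z_2$. By (1), this row is disjoint from $A_2$ and contained in $A_3$.

The learner is therefore correct and set driven, and its level never decreases. Each mindchange occurs on data containing a word outside the previous guess. ∎

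The bound two is optimal. Monotonicity is restrictive by Corollary 5.2, but every successful learner with at most one mindchange is monotonic.

For arity three, no finite bound can replace it.

**Theorem 6.2** *Let $\psi$ be the formula of arity three which forbids*
$$H_1,H_2,H_3\subsetneq L,\qquad H_1\cup H_2=L,\qquad H_1-H_2\subseteq H_3$$
*to hold together. Then $\psi$ is restrictive. However, every class learnable with a finite bound on mindchanges is $\psi$ learnable.*

**Proof:** Take $L=\{0,1,2,3\}$, distinct labels, and
$$H_1=\{0,1\},\qquad H_2=\{0,2,3\},\qquad H_3=\{0,1,2\},$$
$$D_1=\{0\},\qquad D_2=\{0,2\},\qquad D_3=\{0,1,2\}.$$
This scene is justified and violates $\psi$. So $\psi$ is restrictive.

Now let $M$ infer $\mathcal L$ with at most $b$ mindchanges. Delay its simulation to make it total, give it a dummy initial guess, and freeze it after $b+1$ mindchanges. It still infers $\mathcal L$, and now every set $X$ has a stable sequence. Let $\alpha(X)$ be the first one. We combine Fulk's use of first stable sequences [7] with finite r.e. sets in the manner of Angluin's tell-tales [1].

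*Approximations.* For finite $Y$, let $\alpha_t(Y)$ be the first sequence over $Y$ whose guess is not changed by appending at most $t$ entries from $Y\cup\{\#\}$. This sequence can be computed. If finite sets $Y_t$ increase to $X$, then $\alpha_t(Y_t)$ converges to $\alpha(X)$.

For each index $d$, enumerate a set $T_d$ as follows. At stage $t$, put $Y=W_{d,t}$ and enumerate the words of $\alpha_t(Y)$. For each earlier sequence over $Y$, also enumerate the words of its first extension, by at most $t$ entries from $Y\cup\{\#\}$, that changes the guess. Write $T_{d,t}$ for the part enumerated by stage $t$.

The contribution of stage $t$ is eventually constant, so $T_d$ is a finite subset of $W_d$. It contains the words of $\alpha(W_d)$ and a witness against each earlier sequence over $W_d$. Thus
$$T_d\subseteq Y\subseteq W_d\quad\Longrightarrow\quad\alpha(Y)=\alpha(W_d).\tag{4}$$

Call $e$ *canonical* if $e=M[\alpha(W_e)]$. It *looks canonical* at stage $t$ if $e=M[\alpha_t(W_{e,t})]$. This test is eventually correct. Each $L\in\mathcal L$ has the canonical index $e_L=M[\alpha(L)]$.

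*The guesses.* Let $d\sqcup e$ be a computable index of $W_d\cup W_e$. For a finite set $F$ of indices, put
$$B(e,F,t)=W_{e,t}\cap\bigcup_{d\in F}T_{d\sqcup e,\,t}.$$
As $t$ grows, this set increases to a finite limit.

Let $g$ be injective and recursive, with the following behaviour. The index $g(e,F,t)$ enumerates $W_e$. It becomes *spoiled*, and enumerates $\Sigma^*$, if at some stage $t'\ge t$ either $e$ does not look canonical or $B(e,F,t')\ne B(e,F,t)$.

*The learner.* After $t$ inputs with range $Y_t$, the IIM $N$ computes
$$c_t=M[\alpha_t(Y_t)],\qquad F_t=\{c_0,\dots,c_t\}.$$
It adopts $g(c_t,F_t,t)$ if all of the following hold.

1. It does not currently hold a guess $g(c_t,F_t,t')$ that is unspoiled at stage $t$.
2. $B(c_t,F_t,t)\subseteq Y_t$.
3. For every previously adopted $g(e,F,t')$, we have $B(e,F,t')\subseteq W_{c_t,t}$.

On a text for $L\in\mathcal L$, the pair $(c_t,F_t)$ converges to some $(e_L,F)$. For all large $t$, the guess $g(e_L,F,t)$ is never spoiled. Any sufficiently late adoption is thus correct and final.

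Suppose there is no such late adoption. By condition 2, the finitely many sets in condition 3 are subsets of $L$. So conditions 2 and 3 eventually always hold. Condition 1 must then always fail, which means that $N$ already holds a correct guess. Hence $N$ infers $L$.

*The requirement.* Suppose $N$ shows a scene violating $\psi$. Its three guesses describe proper subsets of $L$, so none is ever spoiled. Thus $H_i=W_{d_i}$ for canonical indices $d_i$.

Since $H_1\ne H_2$, the second guess was adopted after the first, and its set $F$ contains $d_1$. Since $\emptyset\ne H_1-H_2\subseteq H_3$, the third guess was adopted after the second.

Put $T=T_{d_1\sqcup d_2}$, a subset of $H_1\cup H_2=L$. The second guess is never spoiled, so its set $B$ contains $T\cap H_2$. Condition 3 gives $T\cap H_2\subseteq H_3$. Also $T-H_2\subseteq H_1-H_2\subseteq H_3$.

Therefore $T\subseteq H_3\subseteq L$. By (4), $\alpha(H_3)=\alpha(L)$. As $d_3$ is canonical, $d_3=e_L$. This contradicts $H_3\ne L$. ∎

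## 7 Conclusion

First, we determined which Boolean requirements can be met on all classes of nonempty r.e. languages learnable with limited memory. They are exactly the consequences of (J1)–(J3). For each such class, a single learner with memory id meets all of them, and the one class $\mathcal U$ defeats all others.

Second, restrictiveness of a formula is NP-complete. The same test works without a memory bound if all languages are infinite, or if the requirement is lenient.

Third, a restrictive Boolean requirement on two guesses always has a witness with limited memory and two mindchanges. For three guesses, every witness may need unboundedly many mindchanges.
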